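# A sharp moment threshold for simultaneous confidence corridors in varying coefficient regression with sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how narrow a simultaneous confidence corridor for a coefficient function can be when the random curves in a sparse varying coefficient model are not Gaussian. The covariate of interest is nonconstant with finite variance. This covariate and its random coefficient curve are independent of each other and of the other terms of the model, which include a baseline curve. Suppose that the Lipschitz norm of the coefficient curve has $p>1$ moments and that an envelope of the other terms has $q>0$ moments, with known bounds. For $n$ subjects, the minimax half-width then has exact order
$$(\log n/n)^{1/3}+n^{-(p-1)/\{2p-\min(p,q,2)\}}.$$
Thus the Gaussian order is attainable if and only if $p\ge 3/2$ and $p+q\ge3$, a region in which the responses need not have a mean. Outside this region, the obstruction remains when coverage is required only at each fixed distribution. We also treat Hölder curves, and show by examples that neither the independence nor the smoothness of the curves can simply be dropped.

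**Keywords** Confidence corridor · Functional data · Heavy tails · Minimax lower bound · Random coefficient · Varying coefficient

**Mathematics Subject Classification** 62G08 · 62G15 · 62G35 · 62C20

## 1 Introduction

In a sparse longitudinal study, each subject is seen at a few irregular times, and curves must be estimated by pooling subjects. The varying coefficient model of Hastie and Tibshirani (1993) lets the effect of a covariate be such a curve. For covariates that are fixed over time, Gu, Wang, Härdle and Yang (2014), henceforth GWHY, give each subject its own coefficient curves:
$$Y_{ij}=\sum_{l=1}^d\eta_{il}(T_{ij})X_{il}+\sigma(T_{ij})\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i. \tag{1}$$
The target is a mean coefficient function, say $m(t)=\mathsf E\eta_{i1}(t)$ for $t\in[0,1]$. In their CD4 example it is the effect of smoking, and another of the curves is a baseline with covariate 1.

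Extending Ma et al. (2012), GWHY obtain an asymptotically exact simultaneous confidence corridor (SCC) for a Lipschitz $m$. With $N_{\rm s}$ knots its half-width has order $(N_{\rm s}\log n/n)^{1/2}$, which is $n^{-1/3}\log n$ for their recommended choice. Their Assumption (A2) makes all scores and errors Gaussian. It also makes the covariates, the coefficient curves and the errors mutually independent. We ask how much of the first requirement can be given up when the second is kept.

Related theory for the mean of sparse functional data works with finite variance. The uniform rates of Li and Hsing (2010) and Zhang and Wang (2016) need more than two moments. Cai and Hu (2024) construct bands without normality, using at least three moments of both the curves and the errors. Minimax rates appear in Cai and Yuan (2011) and, for the supremum norm under synchronous designs, in Berger et al. (2024).

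With only $p<2$ moments, a scalar mean can be estimated at rate $n^{-(p-1)/p}$ and no faster (Devroye et al. 2016). Robust methods can estimate a *nonrandom* effect in heavy-tailed noise at the usual rate; see Athey et al. (2023). In (1) the effect is random, so its large values belong to the target and cannot just be discarded.

In this paper we find the minimax half-width for all moment orders $p>1$ of the curve $\eta_{i1}$ and $q>0$ of the other terms. We keep the independence of $\eta_{i1}$, $X_{i1}$ and the other terms. We add one condition that GWHY do not impose: the $p$ moments are those of a Lipschitz or Hölder norm of $\eta_{i1}$. The other terms need no modulus of continuity, symmetry or centering. In the Lipschitz case with $p\ge3/2$, the two orders simply add, and the Gaussian order $(\log n/n)^{1/3}$ holds exactly when $p+q\ge3$. No logarithm is lost on the boundary. For instance, $p=2$ and $q=1$ suffice, and when $p=2$ no smaller $q$ does. We know of no earlier result of this kind.

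Several tools come from earlier work. Independent random coefficients were studied by Beran and Hall (1992), and cancelling characteristic functions of independent summands is classical (Kotlarski 1967). We use pairwise differences as in Honoré and Powell (1994) and Yatchew (1997), the sine score of Andrews (1974), and a telescoping sum as in multilevel Monte Carlo (Giles 2008). The pathwise Hölder condition is that of Berger et al. (2024), with $p$ in place of 2. The Gaussian part of the lower bound is the standard one (Stone 1982; Tsybakov 2009).

Section 2 states the main results. Section 3 gives their consequences for corridors and constructs an optimal estimator. Section 4 decomposes its error. Assumptions and proofs are in Appendix A.

## 2 Minimax width and asymptotic properties

We drop the subject index where possible. For $0<r\le1$, write
$$\|g\|_{r}=\|g\|_\infty+\sup_{s\ne t}\frac{|g(s)-g(t)|}{|s-t|^r}.$$
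Define
$$\Lambda=\|\eta_1\|_r,\qquad \Gamma_j=\sum_{l\ge2}\|\eta_l\|_\infty|X_l|+\|\sigma\|_\infty|\varepsilon_j|.$$
Fix the laws of $N$, $T$ and $X_1$. Let $\mathcal P$ be the class of models satisfying Assumptions (B1)–(B4) in Appendix A. Its moment conditions are $\mathsf E\Lambda^p\le L^p$ and $\mathsf E\Gamma_j^q\le L^q$. The first implies $\|m\|_r\le L$.

The minimax half-width at level $1-\alpha$ is
$$W_n(\alpha)=\inf\Big\{w:\ \inf_{P\in\mathcal P}P(\|\hat m-m\|_\infty\le w)\ge1-\alpha\ \text{ for some estimator }\hat m\Big\}.$$
Set
$$\bar q=\min(p,q,2),\qquad \gamma=\frac{p-1}{2p-\bar q},\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{r/(2r+1)}+n^{-\gamma}.$$

**Theorem 1** *Under Assumptions* (B1)–(B4), *let $p>1$, $q>0$, $0<r\le1$ and $\alpha\in(0,1)$. There are constants $c,C>0$ such that, for all large $n$,*
$$c\,\psi_n\le W_n(\alpha)\le C\psi_n/\alpha .$$
*The estimator of Sect. 3.2 satisfies $\sup_{P\in\mathcal P}\mathsf E\|\hat m-m\|_\infty\le C\psi_n$. The lower bound already holds in the submodel with i.i.d. Gaussian errors and constant $\sigma$.*

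The first term of $\psi_n$ dominates exactly when
$$p-1\ge r(2-\bar q). \tag{2}$$

The coverage statement of GWHY concerns one distribution at a time, so a minimax bound does not by itself limit it. The next theorem does.

**Theorem 2** *Under Assumptions* (B1)–(B4), *let $\bar q<2$ and $a_n=o(n^{-\gamma})$. For every sequence of estimators $\hat m_n$ there is one $P\in\mathcal P$, not depending on $n$, such that*
$$\liminf_{n\to\infty}P(\|\hat m_n-m\|_\infty\le a_n)=0 .$$
*This $P$ can be chosen with i.i.d. Gaussian errors and with all curves constant in time.*

Both structural assumptions matter.

**Proposition 1** *Let $0<q<2$ and $q\le p$. The following bounds hold for large $n$.*

(i) *If* (B3) *is weakened to $\mathsf E\|\eta_1\|_\infty^p\le L^p$ and $\|m\|_r\le L$, then $W_n(\alpha)\ge c\,n^{-r\gamma/(r+\gamma)}$.*

(ii) *If* (B2) *is dropped, then $W_n(\alpha)\ge c\,n^{-q/(2+q)}$, even if $\Lambda\le L$ almost surely.*

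Since $\gamma<1/2$ here, the bound in (i) exceeds the Gaussian order by a power of $n$, however large $p$ is. For $r=1$, the bound in (ii) does so whenever $q<1$.

## 3 Confidence regions

### 3.1 The threshold for SCCs

The midline of a corridor is an estimator, so the lower bounds also apply to corridors with random or variable width. For $r=1$, condition (2) is equivalent to $p\ge3/2$ and $p+q\ge3$.

**Corollary 1** *Under Assumptions* (B1)–(B4), *let $r=1$.*

(i) *If $p\ge3/2$ and $p+q\ge3$, then $\hat m(t)\pm C\alpha^{-1}(\log n/n)^{1/3}$ has simultaneous coverage at least $1-\alpha$ throughout $\mathcal P$ for large $n$. This order is minimax.*

(ii) *Otherwise $\gamma<1/3$. Let $a>\gamma$, and take any corridor whose largest half-width is $O_p(n^{-a})$ under each $P\in\mathcal P$. Under some $P\in\mathcal P$, its coverage has lower limit zero.*

Part (i) follows from Theorem 1. Part (ii) is Theorem 2 with $a_n=n^{-a}\log n$. In particular, no procedure retains the half-width $n^{-1/3}\log n$ below the threshold. For example, the optimal order is $n^{-2/7}$ at $(p,q)=(2,1/2)$, and $n^{-1/4}$ at $(p,q)=(3/2,1)$.

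**Remark 1** Least squares cannot give (i). The spline estimator has the form $\sum a_{ij}Y_{ij}$, with design-dependent weights satisfying $\sum a_{ij}X_{i1}=1$. If $|X_1|\le1$, then $\sum|a_{ij}|\ge1$. With $\sigma\equiv1$, i.i.d. standard Cauchy errors therefore contribute a Cauchy term of scale at least 1, and the estimator is inconsistent. These errors are allowed in (i) as soon as $p>2$.

**Remark 2** The corridor in (i) is conservative, and it uses the constants that define $\mathcal P$. Its role is to show that the lower bounds are sharp. We do not prove a Gumbel limit or adaptation to $(p,q)$. The results do not cover the baseline function, whose covariate is constant.

### 3.2 Implementation

*Reduction of the exponents.* Replace $q$ by $\bar q$. If then $p-1>r(2-q)$, replace $(p,q)$ by
$$q'=\min\{q,(1+2r)/(1+r)\},\qquad p'=1+r(2-q').$$
One has $q'\le p'\le p$, and the order of $\psi_n$ is unchanged. By Jensen's inequality the class only grows. We may therefore assume
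$$0<q<2,\qquad q\le p,\qquad \beta:=p-1<2,\qquad \kappa:=r(2-q)/\beta-1\ge0. \tag{3}$$

*Reduction of the data.* Write $X=X_1$ and $\eta=\eta_1$. Choose $x_0$ so that $X$ is nonconstant given $|X|\le x_0$. Keep only the subjects with $|X|\le x_0$, and only their first visits. From now on, in the construction and its analysis, $X$ has this conditional law. Let $v=2\mathsf{Var}X$, and let $0<v_0\le v$ be a known bound.

The estimator repeatedly improves a pilot function $g$ with $\|g\|_\infty\le L$. One update uses $2\nu$ new subjects, where $\nu\ge4$ is a power of 2.

*Pairs.* Sort the subjects by visit time and pair them consecutively. Pair $k$ has times $t_k<t_k'$, covariates $X,X'$ and responses $Y,Y'$. Put
$$V_k=X-X',\qquad R_k=Y-Y'-V_k\,g(t_k).$$
The cell of pair $k$ is $[t_k,t_{k+1})$. The first and last cells are extended to the endpoints of $[0,1]$.

*Ratios.* For a set $B$ of pairs and a frequency $u>0$, define
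$$S_B(u)=\frac1{|B|}\sum_{k\in B}\frac{V_k\sin(uR_k)}u,\qquad D_B(u)=\frac1{|B|}\sum_{k\in B}\cos(uR_k),\qquad \hat\tau_B(u)=\frac{S_B(u)}{D_B(u)\vee\frac12}.$$

*Levels.* Let $w=(\log\nu/\nu)^{r/(2r+1)}$ if $\kappa=0$, and $w=\nu^{-\gamma}$ if $\kappa>0$. In both cases $\nu^{-r/(2r+1)}\le w<1$. Let $J$ be the integer with $w\le2^{-Jr}<2^rw$. For $0\le j\le J$, put
$$h_j=2^{j-J},\qquad n_j=\nu h_j,\qquad u_j=u_0\,2^{-jr/\beta},$$
where $u_0\in(0,1]$ is a small constant fixed in Sect. A.4. Note that $n_0\ge\nu^{2r/(2r+1)}$.

At level $j$, split the pairs into consecutive blocks of size $n_j$. Let $B_j=B_j(t)$ be the block whose cells contain $t$. Define
$$\hat H(t)=\hat\tau_{B_0}(u_0)+\sum_{j=1}^J\{\hat\tau_{B_j}(u_j)-\hat\tau_{B_j}(u_{j-1})\}. \tag{4}$$
Term $j$ accounts for values of the coefficient curve of size about $1/u_j$. Larger values are thus averaged over longer time windows.

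*Update.* Write $\bar g_B=|B|^{-1}\sum_{k\in B}g(t_k)$ and $\hat v=v_0\vee\nu^{-1}\sum_kV_k^2$. The updated function $g^+$ is
$$\bar g_{B_0(t)}+\hat H(t)/\hat v,\quad\text{truncated to }[-L,L].$$
Start with $g=0$ and apply the update to disjoint batches with $\nu=4,8,16,\dots$, as long as subjects remain. The last function obtained is $\hat m$. It is a constant spline with knots at sample quantiles.

## 4 Decomposition

Consider one update, with $g$ held fixed, and write $e=m-g$. In this section and in the proofs of Propositions 2 and 3, expectations are conditional on the visit times.

Let $\mathcal G$ be the event that, for every $b\ge0$, each interval containing at most $b$ of the $2\nu$ times has length at most $C(b+\log\nu)/\nu$. On $\mathcal G$, the cells of a level-$j$ block have total length at most $Ch_j$, and $t_k'-t_k\le C\log\nu/\nu$.

Put $\tau_B(u)=\mathsf ES_B(u)/\mathsf ED_B(u)$, and define $H$ by (4) with $\tau$ in place of $\hat\tau$. Before truncation, the error of the update at $t$ is
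$$\{\bar m_{B_0}-m(t)\}+\Big\{\frac{H(t)}v-\bar e_{B_0}\Big\}+\frac{\hat H(t)-H(t)}{\hat v}+H(t)\Big(\frac1{\hat v}-\frac1v\Big). \tag{5}$$
The next two propositions control the middle terms.

**Proposition 2** *Under* (B1)–(B4) *and* (3), *for sufficiently small $u_0$ and on $\mathcal G$,*
$$\sup_t|H(t)-v\,\bar e_{B_0(t)}|\le C_1u_0^q\|e\|_\infty+Cw,$$
*where $C_1$ does not depend on $u_0$.*

**Proposition 3** *Under the same conditions, $\mathsf E\|\hat H-H\|_\infty\le Cw$ on $\mathcal G$.*

## Appendix A

Constants may depend on $p,q,r,L$ and the fixed design laws, and those in lower bounds also on $\alpha$. They do not depend on $n$, $\nu$, $g$ or $P$. They are allowed to depend on $u_0$ only from the proof of Proposition 3 onward.

### A.1 Technical assumptions

Subjects are i.i.d., the curves $\eta_l$ are continuous, and $\sigma$ is bounded and measurable.

- **(B1)** We have $d\ge2$, $X_d\equiv1$ and $0<\mathsf{Var}X_1<\infty$. The number of visits satisfies $N\ge1$ and $\mathsf EN<\infty$. The times $T_j$ are i.i.d. with a density satisfying $0<c_f\le f\le C_f<\infty$. The variable $N$, the sequence $(T_j)$, the covariate $X_1$ and the family of all remaining variables are mutually independent.
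- **(B2)** The curve $\eta_1$ is independent of the family $\{(\eta_l,X_l)_{l\ge2},(\varepsilon_j)_{j\ge1}\}$.
- **(B3)** $\mathsf E\Lambda^p\le L^p$.
- **(B4)** $\mathsf E\Gamma_j^q\le L^q$ for every $j$.

The independence required in (B1) and (B2) is contained in Assumption (A2) of GWHY. Variables within the family in (B2) may depend on one another in any way.

### A.2 Preliminaries

**Lemma 1** *Let each of $Z_1,\dots,Z_Q$ be a sum of independent centered variables bounded by $b$, with $\mathsf{Var}Z_i\le\varsigma^2$. Then*
$$(\mathsf E\max_iZ_i^2)^{1/2}\le C\{\varsigma\sqrt{\log 2Q}+b\log2Q\}.$$

*Proof* Apply Bernstein's inequality and a union bound, and integrate the tail. □

**Lemma 2** *$P(\mathcal G)\ge1-1/\nu$ if the constant defining $\mathcal G$ is large enough.*

*Proof* Small $\nu$ are covered by enlarging the constant. Otherwise, divide $[0,1]$ into equal intervals with length between $C'\log\nu/\nu$ and twice that. For large $C'$, Chernoff's bound shows that, with probability at least $1-1/\nu$, each holds at least $\log\nu$ times. An interval holding at most $b$ times then meets at most $2+b/\log\nu$ of them. □

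For Lemma 3 and Propositions 2 and 3, assume (3) and $|X|\le x_0$. Primes denote the second subject of a pair. Put $V=X-X'$ and, for $|z|\le2L$,
$$U(s,z)=X\{\eta(s)-m(s)+z\}-X'\{\eta'(s)-m(s)+z\}.$$
Define
$$\Theta=1+x_0(\Lambda+\Lambda'+6L),\qquad \Xi=\Theta+\Gamma_1+\Gamma_1'.$$
Then $\mathsf E\Theta^p+\mathsf E\Xi^q\le C$, and
$$\mathsf E\,VU(s,z)=vz,\qquad |U(s,z)|\le\Theta,\qquad |U(s,z)-U(t,0)|\le2x_0|z|+\Theta|s-t|^r .$$

We have $1-\cos y\le2\min(1,y^2)\le2|y|^q$. Hence, for any variable $R$ with $|R|\le\Xi$ and all sufficiently small $u$,
$$\tfrac12\le1-Cu^q\le\mathsf E\cos(uR)\le1. \tag{6}$$
We take $u_0$ in this range.

Let $\lambda(u)=\mathsf E\{\Theta\min(1,u^2\Theta^2)\}$, so that $\lambda(u)\le Cu^\beta$. For $0<a<2$ and $y>0$, summing two geometric series gives $\sum_j(u_jy)^{-a}\min(1,u_j^2y^2)\le C$. Taking $a=\beta$ and $a=q$ yields
$$\sum_ju_j^{-\beta}\lambda(u_j)\le C,\qquad \sum_ju_j^{-q}\,\mathsf E\min(1,u_j^2\Xi^2)\le C. \tag{7}$$

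**Lemma 3** *Let*
$$\tau(u;s,z)=\frac{\mathsf E\{V\sin(uU(s,z))\}}{u\,\mathsf E\cos(uU(s,z))},\qquad b(u,t)=\tau(u;t,0).$$
*For $u\le u_0$, one has $|b(u,t)|\le Cu^\beta$ and*
$$|\tau(u;s,z)-vz-b(u,t)|\le C\{|z|u^q+\lambda(u)|s-t|^r\}.$$

*Proof* Let $\phi(y)=\sin(uy)/u-y$. Then $\phi(0)=0$, and $|\phi'|\le2\min(1,u^2\Theta^2)$ on $[-\Theta,\Theta]$. Put
$$F(s,z)=\mathsf E\{V\phi(U(s,z))\},\qquad G(s,z)=\mathsf E\cos(uU(s,z)),$$
so that $\tau=(vz+F)/G$. The mean value theorem gives $|F|\le C\lambda(u)$ and
$$|F(s,z)-F(t,0)|\le C\{|z|u^q+\lambda(u)|s-t|^r\},$$
$$|G(s,z)-G(t,0)|\le Cu(|z|+|s-t|^r).$$
The bound on $b$ follows from (6). The difference to be estimated equals
$$vz\Big\{\frac1{G(s,z)}-1\Big\}+\frac{F(s,z)-F(t,0)}{G(s,z)}+F(t,0)\Big\{\frac1{G(s,z)}-\frac1{G(t,0)}\Big\}.$$
Now use (6) and $u\lambda(u)\le Cu^p\le Cu^q$. □

The last two lemmas serve the lower bounds. There $X$ has its original law.

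**Lemma 4** *Let $P_\theta$, $\theta\in[0,1]$, be laws of the whole sample with $m_\theta(0)=m_0(0)+a\theta$, $a>0$, and $\mathrm{TV}(P_\theta,P_0)\le\epsilon$. Every estimator satisfies*
$$\int_0^1P_\theta\{|\hat m(0)-m_\theta(0)|\le w\}\,d\theta\le\epsilon+2w/a.$$

*Proof* Replace $P_\theta$ by $P_0$, at a cost of $\epsilon$. For each sample, the set of $\theta$ for which the event holds has length at most $2w/a$. □

Let $\mathcal S(M,\pi)=(1-\pi)\delta_0+\pi\,\mathrm{Unif}[0,M]$. This law has mean $\pi M/2$ and $p$th moment at most $\pi M^p$.

**Lemma 5** *Let $0<q<2$, $M_k\ge1$, $\mu_k>0$ and $\sum_k\mu_k\le1$. There is a variable $\xi_0$ with $\mathsf E|\xi_0|^q\le C$ and the following property. For every $k$ and $\pi\in[0,1]$, if $\xi\sim\mathcal S(M_k,\pi)$ and $X,\xi,\xi_0$ are independent, then*
$$\chi^2\{\mathcal L(X,X\xi+\xi_0)\,\|\,\mathcal L(X,\xi_0)\}\le C\pi^2M_k^q/\mu_k .$$
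*The constant depends only on $q$ and $\mathsf EX^2$.*

*Proof* Let $\Psi(z)=\min(z^{-1-q/2},z^{-3})$. Give $\xi_0$ the density
$$\varphi(y)=Z^{-1}\Big\{(1+|y|)^{-3}+\sum_k\mu_kM_k^{-1-q}\,\Psi\Big(\frac{1+|y|}{M_k}\Big)\Big\},$$
where $Z$ is the normalizing constant. The integral of the $k$th summand against $(1+|y|)^q$ is at most $2\mu_k\int_0^\infty z^q\Psi(z)\,dz\le C\mu_k$. Hence $1\le Z\le C$ and $\mathsf E|\xi_0|^q\le C$. The density is even and decreasing in $|y|$. It satisfies $\varphi(y/2)\le8\varphi(y)$ and $\varphi(0)\le27\varphi(2)$.

Condition on $X=x$. Put $b=xM_k$ and $\varphi_b(y)=\int_0^1\varphi(y-bs)\,ds$. The conditional density of $X\xi+\xi_0$ is $(1-\pi)\varphi+\pi\varphi_b$. The conditional divergence is therefore at most $\pi^2\int\varphi_b^2/\varphi$.

On $|y|\ge2|b|$ we have $\varphi_b(y)\le\varphi(y/2)\le8\varphi(y)$. If $|b|\le1$, then $\varphi_b\le\varphi(0)\le27\varphi$ on the remaining set. If $|b|>1$, then $\varphi_b\le1/|b|$ and $1+2|b|\le3|b|$, so
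$$\int_{|y|<2|b|}\frac{\varphi_b^2}{\varphi}\le\frac4{|b|\varphi(2b)}\le\frac{CM_k^q}{\mu_k|x|\Psi(3|x|)}\le\frac{CM_k^q}{\mu_k}\max(|x|^{q/2},x^2).$$
Integrating over $x$ completes the proof. □

We use repeatedly that $\mathrm{KL}\le\chi^2$, that KL is additive over subjects, and that $\mathrm{TV}^2\le\mathrm{KL}/2$. None of these divergences increases under a common randomization.

Multiplying all responses by a constant multiplies $L$ by that constant. It is therefore enough to construct each lower bound for some fixed $L$. In these constructions $\sigma\equiv1$, the errors are i.i.d. $N(0,1)$ and independent of everything else, and unmentioned curves are zero. The covariates $X_2,\dots,X_{d-1}$ are independent of everything else and have a fixed law.

### A.3 Proofs of Propositions 1–3

*Proof of Proposition 1* (i) Put
$$h=n^{-\gamma/(r+\gamma)},\qquad M=(nh)^{1/(2p-q)},$$
so that $M^{1-p}=h^r$. Take $\xi_0$ from Lemma 5 with the single scale $M$ and weight 1. For $0<\epsilon\le1$, let $\xi\sim\mathcal S(M,\theta\epsilon M^{-p})$ be independent of it, and set
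$$\eta_1(t)=\xi(1-t/h)_+,\qquad \eta_d(t)=\xi_0(1-t/h)_+ .$$
Then $m(0)=\theta\epsilon h^r/2$. The quantities $\|m\|_r$, $\mathsf E\|\eta_1\|_\infty^p$ and $\mathsf E\Gamma_j^q$ are uniformly bounded.

A subject with no visit in $[0,h)$ has the same conditional law for all $\theta$. Such a visit has probability at most $C_fh\,\mathsf EN$. When there is one, the data are a randomization of $(X,X\xi+\xi_0)$. The KL divergence of the sample from its law at $\theta=0$ is thus at most $Cnh\,\epsilon^2M^{q-2p}=C\epsilon^2$. Apply Lemma 4, first choosing $\epsilon$ small and then taking $w=ch^r$ with $c$ small.

(ii) Put $M=n^{1/(2+q)}$. Let $I$ be Bernoulli with mean $M^{-q}$, and let $\zeta$ be an independent standard normal variable. Set $\eta_1\equiv\epsilon\theta I$ and $\eta_d\equiv M\zeta I$. Then $\Lambda\le1$, $\mathsf E\Gamma_j^q\le C$ and $m\equiv\epsilon\theta M^{-q}$.

Even if $I$ and $X\eta_1+\eta_d$ are revealed, the KL divergence of the sample is at most
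$$nM^{-q}\epsilon^2\,\mathsf EX^2/(2M^2)=C\epsilon^2 .$$
Apply Lemma 4 as before. □

*Proof of Proposition 2* Let $A(t)=\sum_{l\ge2}\eta_l(t)X_l+\sigma(t)\varepsilon_1$. For pair $k$, write
$$\Delta_k=A(t_k)-A'(t_k'),\qquad U_k=U(t_k,e(t_k)),\qquad R_k^0=\Delta_k+U_k.$$
Then $R_k-R_k^0=X'\{\eta'(t_k)-\eta'(t_k')\}$. On $\mathcal G$ this gives
$$\mathsf E|R_k-R_k^0|\le C(\log\nu/\nu)^r. \tag{8}$$
Both $|R_k|$ and $|R_k^0|$ are bounded by the pair's copy of $\Xi$.

By (B1) and (B2), $\Delta_k$ is independent of $(V_k,U_k)$. Exchanging $(X,\eta)$ and $(X',\eta')$ shows that $(V_k,U_k)$ has the law of $(-V_k,-U_k)$. Hence $\mathsf E\{V_k\cos(uU_k)\}=\mathsf E\sin(uU_k)=0$, and
$$\mathsf E\{V_k\sin(uR_k^0)\}=\mathsf E\cos(u\Delta_k)\,\mathsf E\{V_k\sin(uU_k)\},$$
$$\mathsf E\cos(uR_k^0)=\mathsf E\cos(u\Delta_k)\,\mathsf E\cos(uU_k).$$
The factor involving $\Delta_k$ is the same in both lines, whatever its law.

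It follows that, with $R_k^0$ in place of $R_k$, the ratio $\tau_B(u)$ is a weighted mean of the numbers $\tau(u;t_k,e(t_k))$, $k\in B$. The weights are $\mathsf E\cos(uR_k^0)$, which lie in $[1-Cu^q,1]$. The numbers themselves are bounded, by Lemma 3. By (6) and (8), restoring $R_k$ changes the ratio by at most $C(\log\nu/\nu)^r$. In particular $|\tau_B(u)|\le C$.

For $B=B_j(t)$ and either frequency $u$ used at level $j$, Lemma 3 now gives
$$\tau_B(u)=v\,\bar e_B+b(u,t)+O\{\|e\|_\infty u^q+\lambda(u)h_j^r+(\log\nu/\nu)^r\}.$$
Insert this in (4). For $j\ge1$ the terms $v\bar e_{B_j}$ cancel. The terms $b(u_j,t)$ telescope to $b(u_J,t)$, and $|b(u_J,t)|\le Cu_J^\beta\le Cw$.

It remains to sum the errors. We have $\sum_ju_j^q\le Cu_0^q$. Since $h_j^r\le2wu_j^{-\beta}$, (7) gives $\sum_j\lambda(u_j)h_j^r\le Cw$. The same bound holds with $\lambda(u_{j-1})$, because $h_j=2h_{j-1}$. Finally, $(J+1)(\log\nu/\nu)^r\le Cw$. □

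*Proof of Proposition 3* The pairs are conditionally independent. Put $\varsigma_j^2=u_j^{q-2}/n_j$ and $\ell_j=1+J-j$. The definitions of $w$ and $J$ give
$$\varsigma_j^2\le Cw^22^{-(J-j)\kappa}\quad(\kappa>0),\qquad \varsigma_j^2=\varsigma_0^2\le Cw^2/\log\nu\quad(\kappa=0). \tag{9}$$
Since $q\le p$ and $u_j\le1$, we also have
$$\frac1{u_jn_j}=\varsigma_j^2u_j^{1-q}\le\varsigma_j^2u_j^{-\beta}\le C\varsigma_j^2\,2^{-(J-j)r}/w. \tag{10}$$

*Single levels.* The variable $V_k\sin(uR_k)/u$ is bounded by $C/u$, and its second moment is at most $Cu^{q-2}$. Level $j$ has $2^{J-j}$ blocks. For either frequency used there, Lemma 1 bounds the $L^2$ norm of $\max_B|S_B-\mathsf ES_B|$ by $C\delta_j$, where
$$\delta_j=\varsigma_j\sqrt{\ell_j}+\ell_j/(u_jn_j).$$
As $\ell_j\le Cn_j$, it also bounds the $L^2$ norm of $\max_B|D_B-\mathsf ED_B|$ by $C\delta_j'$, where
$$\delta_j'=\sqrt{\ell_j/n_j}=u_j^{1-q/2}\varsigma_j\sqrt{\ell_j}.$$
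By (9) and (10),
$$\max_j\delta_j\le Cw,\qquad \sum_j\delta_j'\le Cw,\qquad\text{and}\qquad \sum_j\delta_j\le Cw\ \text{ if }\kappa>0. \tag{11}$$

*Linearization.* Write $\tilde D_B=D_B\vee\frac12$. Then
$$\hat\tau_B-\tau_B=(S_B-\mathsf ES_B)+(S_B-\mathsf ES_B)\Big(\frac1{\tilde D_B}-1\Big)+\mathsf ES_B\Big(\frac1{\tilde D_B}-\frac1{\mathsf ED_B}\Big).$$
By (6), $|\tilde D_B-\mathsf ED_B|\le|D_B-\mathsf ED_B|$ and $|1-\mathsf ED_B|\le Cu_j^q$. Also $|\mathsf ES_B|\le C$, because $|\tau_B|\le C$. By the Cauchy–Schwarz inequality, the last two terms contribute at most
$$C\sum_j\{\delta_j(\delta_j'+u_j^q)+\delta_j'\}\le Cw$$
to $\mathsf E\|\hat H-H\|_\infty$. If $\kappa>0$, (11) also handles the first terms, and the proof is complete.

*The boundary case $\kappa=0$.* Here the first terms must be bounded together. Define
$$\chi_0(y)=\frac{\sin(u_0y)}{u_0},\qquad \chi_j(y)=\frac{\sin(u_jy)}{u_j}-\frac{\sin(u_{j-1}y)}{u_{j-1}}\quad(j\ge1).$$
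Their total is
$$Z(t)=\sum_k\ \sum_{j:\,k\in B_j(t)}n_j^{-1}\big[V_k\chi_j(R_k)-\mathsf E\{V_k\chi_j(R_k)\}\big].$$
For $|y|\le\Xi$ we have
$$|\chi_j(y)|\le C\bar\chi_j,\qquad \bar\chi_j:=u_j^{-1}\min(1,u_j^2\Xi^2).$$
For $j\ge1$ this holds because the linear terms of the two sines cancel. For $j=0$ it holds because $\Xi\ge1$ and $u_0$ is a constant.

The blocks are nested, so $|B_i(t)\cap B_j(t)|=n_i$ for $i\le j$. Moreover, $\sum_{i\le j}\bar\chi_i\le C/u_j$. Hence, by (7),
$$\mathsf{Var}Z(t)\le C\sum_{i\le j}\frac{\mathsf E\bar\chi_i\bar\chi_j}{n_j}\le C\sum_j\frac{\mathsf E\bar\chi_j}{u_jn_j}=C\varsigma_0^2\sum_ju_j^{-q}\,\mathsf E\min(1,u_j^2\Xi^2)\le C\varsigma_0^2 .$$
By (10), the contribution of each pair is bounded by $C\sum_j(u_jn_j)^{-1}\le C\varsigma_0^2/w$. The function $Z$ is constant on each of $2^J\le\nu$ intervals. Lemma 1 and (9) give
$$\mathsf E\|Z\|_\infty\le C\{\varsigma_0\sqrt{\log\nu}+\varsigma_0^2\log\nu/w\}\le Cw .\qquad\square$$

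### A.4 Proof of Theorem 1

*Upper bound.* Choose $u_0$ so that (6) holds and $C_1u_0^q/v_0\le1/2$.

On $\mathcal G$, the first term of (5) is at most $Ch_0^r\le Cw$. Propositions 2 and 3 bound the next two terms. Proposition 2 also gives $\|H\|_\infty\le C$, so the last term has expected supremum at most $C\,\mathsf E|\hat v-v|\le C\nu^{-1/2}\le Cw$. Truncation cannot increase the error. Off $\mathcal G$, the error is at most $2L$. By Lemma 2,
$$\mathsf E\|g^+-m\|_\infty\le\tfrac12\|g-m\|_\infty+Cw(\nu),$$
where $w(\nu)$ is the value of $w$ for a batch of $\nu$ pairs.

Each batch is independent of its pilot, and $w(\nu/2)\le2^{1/3}w(\nu)$. Iterating the inequality therefore gives a convergent geometric series. The final risk is at most $Cw(\nu)$ for the last batch.

Given their number, the retained subjects are i.i.d. from the conditional model. Except on an event of exponentially small probability, there are at least $nP(|X|\le x_0)/2$ of them, and then the last batch has $\nu\asymp n$. The error never exceeds $2L$. Thus $\mathsf E\|\hat m-m\|_\infty\le C\psi_n$, and Markov's inequality gives $W_n(\alpha)\le C\psi_n/\alpha$.

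*Lower bound, first term.* Let
$$Q=\lceil\{n/(\epsilon\log n)\}^{1/(2r+1)}\rceil,\qquad h=1/Q.$$
Consider the $Q$ models in which $\eta_1$ is a deterministic triangular bump of height $h^r$, supported on one of the intervals $[(k-1)h,kh]$. Their Hölder norms are at most 3, and their mutual supremum distances equal $h^r$.

Relative to the model with $\eta_1=0$, each sample law has KL divergence at most
$$n\,\mathsf EN\,\mathsf EX^2\,C_fh^{2r+1}/2\le C\epsilon\log n .$$
By Fano's inequality, the average probability of an error smaller than $h^r/2$ is at most $(C\epsilon\log n+\log2)/\log Q$. For small $\epsilon$ and large $n$, this is less than $1-\alpha$.

*Lower bound, second term.* If $\bar q=2$, then $\gamma=1/2$ and the first term dominates. Otherwise put $M=n^{1/(2p-\bar q)}$ and take
$$\eta_1\equiv\xi\sim\mathcal S(M,\theta\epsilon M^{-p}),\qquad \eta_d\equiv\xi_0,$$
with $\xi$ and $\xi_0$ independent. Then $\mathsf E\Lambda^p\le1$ and $m\equiv\theta\epsilon n^{-\gamma}/2$. However many visits a subject has, its data are a randomization of $(X,X\xi+\xi_0)$.

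If $q<p$, then $q=\bar q<2$. Take $\xi_0$ from Lemma 5 with the single scale $M$ and weight 1. The total variation distance from the sample law at $\theta=0$ is at most
$$C(n\epsilon^2M^{q-2p})^{1/2}=C\epsilon.$$
If $q\ge p$, then $\bar q=p$. Take $\xi_0=0$, so that the distance is at most $n\epsilon M^{-p}=\epsilon$.

In both cases, Lemma 4 bounds the average coverage at half-width $w$ by $C\epsilon+4wn^\gamma/\epsilon$. Choosing $\epsilon$ small, and then $w=cn^{-\gamma}$ with $c$ small, makes this less than $1-\alpha$. □

### A.5 Proof of Theorem 2

Choose increasing sample sizes $n_k$, $k\ge1$, with $a_{n_k}\le4^{-k}n_k^{-\gamma}$. Put $M_k=n_k^{1/(2p-\bar q)}$. If $q<p$, take $\xi_0$ from Lemma 5 with these scales and $\mu_k=2^{-k}$. Otherwise take $\xi_0=0$.

For $\boldsymbol\theta\in[0,1]^{\mathbb N}$, let $P_{\boldsymbol\theta}$ be the model with
$$\eta_d\equiv\xi_0,\qquad \eta_1\equiv\sum_{k\ge1}\xi_k,\qquad \xi_k\sim\mathcal S(M_k,\theta_k2^{-k}M_k^{-p}),$$
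where all these variables are independent. Minkowski's inequality gives $(\mathsf E\Lambda^p)^{1/p}\le\sum_k2^{-k/p}$. Hence all these models lie in one class $\mathcal P$. Their means are
$$m_{\boldsymbol\theta}\equiv\sum_k\theta_k2^{-k-1}n_k^{-\gamma}.$$

Fix all coordinates except $\theta_k$. Adding $X\sum_{i\ne k}\xi_i$ is a randomization that does not involve $\theta_k$. As in Sect. A.4, at sample size $n_k$ the total variation distance from the model with $\theta_k=0$ is at most $C2^{-k/2}$.

Apply Lemma 4 with $a=2^{-k-1}n_k^{-\gamma}$, and integrate over the other coordinates. Under the product uniform measure,
$$\int P_{\boldsymbol\theta}\{|\hat m_{n_k}(0)-m_{\boldsymbol\theta}(0)|\le a_{n_k}\}\,d\boldsymbol\theta\le C2^{-k/2}+2^{2-k}\longrightarrow0 .$$
By Fatou's lemma, the integrand has lower limit zero for almost every $\boldsymbol\theta$. Any such $\boldsymbol\theta$ gives the required distribution. □
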